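# A Short Proof of the Sample Complexity Bounds for Linear Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual Markov decision process (CMDP), a context drawn in each episode determines the transitions and the rewards. Deng, Cheng, Zou and Liang (2024) bounded the sample complexity of two model-based algorithms for linear CMDPs, one for context-varying features (Model I) and one for context-varying weights (Model II). We give a short, self-contained proof of both theorems, with the same algorithms, assumptions, constants and confidence level. For Model I, we measure the estimation error at the observed samples, which makes matrix concentration unnecessary. For Model II, we show that the data already cover every policy, which makes optimism unnecessary as well. The second argument also gives a sharper bound.

## 1 Introduction

Reinforcement learning often takes place in an environment that differs between episodes in an observable way, as when a system serves a new user each time. Contextual MDPs (Hallak et al., 2015) model this by attaching an MDP to each value of a context. The learner must then transfer what it has seen under past contexts to a new one.

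Deng et al. (2024) showed that this can be done efficiently in two linear models, even when the state and context spaces are infinite.

- In Model I, the known features depend on the context, and the unknown weights do not.
- In Model II, the unknown weights depend on the context, and the known features do not.

Their analysis has twenty-four lemmas. It imports a maximum likelihood guarantee and a concentration theorem for adaptively sampled covariance matrices. It also compares value functions at two truncation levels, and moves accumulated bonuses from the estimated dynamics to the true dynamics.

We prove both of their theorems from five lemmas, all proved here. The only probabilistic result we quote is the maximal inequality for nonnegative supermartingales. Three changes account for the simplification.

**No population covariance matrices.** The bonuses are built from empirical Gram matrices. In Model I we bound the error of the maximum likelihood estimator (MLE) at the very points that form those matrices. Cauchy–Schwarz then shows that the bonus dominates the error everywhere.

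**No optimism in Model II.** The density assumption of that model, together with the algorithm's uniform actions, bounds the estimation error under every policy. The bonus therefore does not have to compensate for any error, and we only need to show that its total is small. This removes the decomposition into context-dependent and context-independent parts on which the original proof rests.

**One value comparison.** A single inequality, with all expectations taken under the true dynamics, handles the truncated planner in both models. No value function of a bonus is ever formed.

## 2 Related Work

**Contextual MDPs.** The models, the algorithms and the bounds (3) and (4) below are due to Deng et al. (2024), and we know of no other proof of those bounds. Levy and Mansour (2023) analysed optimistic algorithms under a minimum reachability condition. Later work dispenses with reachability for general model classes (Levy et al., 2024; Qian et al., 2024; Levy et al., 2026a,b). Those results concern other algorithms and depend polynomially on the number of states, so they do not imply the theorems considered here.

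**Linear MDPs.** Song and Sun (2021) and Uehara et al. (2022) combine an MLE with elliptical bonuses and pass through population covariance matrices. Deng et al. do the same, using a concentration lemma of Zanette et al. (2021). Our treatment of Model I instead follows the pattern of Abbasi-Yadkori et al. (2011) and Jin et al. (2020): obtain confidence in the empirical norm, then sum the bonuses along the observed path. Lemma 5 is the usual elliptical potential lemma from that literature. The ridge regression calculation in Lemma 1 also appears in Deng et al.

**Coverage.** The change of measure in Lemma 2 is the concentrability argument of batch reinforcement learning (Munos and Szepesvári, 2008; Ross and Bagnell, 2012; Chen and Jiang, 2019). Our observation is that it applies to the algorithm for Model II and can replace the optimistic analysis. Lemma 3 adapts the simulation lemma (Kearns and Singh, 2002) to truncated values.

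**Likelihood bounds.** The square-root likelihood ratio argument and its martingale form are standard (Zhang, 2006; Agarwal et al., 2020; Foster et al., 2021). So is the bound for a consistent hypothesis in a finite class (Blumer et al., 1987). Lemma 4 derives the versions we need from one inequality.

## 3 Preliminaries and Problem Formulation

**Notation.** We write $[H]=\{1,\dots,H\}$, $\|v\|_A^2=v^\top Av$ and $u_+=\max\{u,0\}$. The map $\operatorname{clip}$ projects a number onto $[0,1]$. For a kernel $P$, let $Pg(x)=\int P(y\mid x)g(y)\,dy$. The total variation distance between probability densities is
$$\|p-p'\|_{TV}=\tfrac12\int|p-p'|=\sup_{0\le g\le1}\Big|\int g\,(p-p')\Big|.$$
The notation $\widetilde O$ hides logarithmic factors in the horizon and the number of episodes, as the episode counts of Deng et al. do.

### 3.1 Contextual MDPs

A CMDP has a state space $\mathcal S$, a set of $K$ actions, a horizon $H$ and a fixed initial state $s_1$. Each episode begins with an independent context $w\sim q$, which the learner observes. We abbreviate $x=(s,a,w)$. At step $h$, the reward $r_h(x)\in[0,1]$ is deterministic and the next state has density $P_h(\cdot\mid x)$.

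A policy $\pi=(\pi_w)_w$ assigns a Markov policy to each context. Let $V_w^\pi$ be its expected return under $w$, and let $\pi^*$ be optimal for every context. For the policies $\pi^1,\dots,\pi^N$ chosen by the learner, put
$$G_n=\mathbb E_{w\sim q}\big[V_w^{\pi^*}-V_w^{\pi^n}\big]\in[0,H],\qquad R=\sum_{n=1}^N G_n .$$
The *average sub-optimality gap* is $R/N$.

### 3.2 Two Linear Models

In both models the features $\phi_h,\psi_h\in\mathbb R^d$ are known and have Euclidean norm at most $1$.

**Definition 1 (Model I).** The transitions and rewards are
$$P_h(y\mid x)=\langle\phi_h(s,a,w),\mu_h(y)\rangle,\qquad r_h(x)=\langle\psi_h(s,a,w),\eta_h\rangle,$$
where $\|\eta_h\|_2\le\sqrt d$ and $\|\int g\mu_h\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 1.** A known finite model class $\Psi_1$ contains every $\mu_h$.

**Definition 2 (Model II).** The transitions and rewards are
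$$P_h(y\mid x)=\langle\phi_h(s,a),\mu_h(y,w)\rangle,\qquad r_h(x)=\langle\psi_h(s,a),\eta_h(w)\rangle,$$
and the norm bounds of Definition 1 hold for each $w$.

**Assumption 2.** Known finite model classes $\Psi_2$ and $\Psi_3$ contain every $\mu_h$ and every $\eta_h$, respectively.

Each member of a transition model class defines a probability kernel and satisfies the stated norm bound. Deng et al. use the same convention in the proofs of their Lemmas 3 and 12. Ties are broken by a fixed measurable rule, so the data collected before episode $n$ determine $\pi^n_w$ for every $w$.

Fix $\delta\in(0,1)$ and any constants $\gamma_1,\gamma_2>0$. Throughout,
$$\lambda_n=\gamma_1d\log\frac{2nH}{\delta},\qquad \xi_n=\gamma_2d\log\frac{2nH}{\delta},\qquad \lambda=\min\{\lambda_1,\xi_1\},$$
$$\zeta_{i,n}=\log\frac{2nH|\Psi_i|}{\delta},\qquad \zeta_i=\zeta_{i,1},\qquad L=d\log\Big(1+\frac N{d\lambda}\Big).$$

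## 4 Model I: Varying Representation

**Technical Challenge:** The usual MLE guarantee bounds an expected error, whereas the bonus depends on the observed features. Comparing the two calls for matrix concentration. We avoid the comparison by conditioning on each observed state, action and context before applying the likelihood argument.

### 4.1 Algorithm

For each $h$, episode $t$ supplies a point $x_h^t=(s_h^t,a_h^t,w_t)$, its reward $r_h^t$, and a next state $y_h^t$. Define
$$\Sigma_h^n=\lambda_nI+\sum_{t<n}\phi_h(x_h^t)\phi_h(x_h^t)^\top,\qquad \Lambda_h^n=\xi_nI+\sum_{t<n}\psi_h(x_h^t)\psi_h(x_h^t)^\top. \tag{1}$$

**Algorithm 1** (Deng et al., 2024). The first episode uses a random policy. Each episode $n\ge2$ proceeds as follows.

1. Choose $\hat\mu_h^n\in\Psi_1$ to maximize $\sum_{t<n}\log\langle\phi_h(x_h^t),\mu(y_h^t)\rangle$. Let $\hat P_h^n$ be its kernel.
2. Set $\hat\eta_h^n=(\Lambda_h^n)^{-1}\sum_{t<n}\psi_h(x_h^t)r_h^t$ and $f_h^n=\operatorname{clip}\langle\psi_h,\hat\eta_h^n\rangle$.
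3. With $\alpha_n=5H\sqrt{2d\lambda_n+4\zeta_{1,n}}$ and $\beta_n=\sqrt{d\xi_n}$, define the bonus
$$B_h^n=\min\{\alpha_n\|\phi_h\|_{(\Sigma_h^n)^{-1}},H\}+\min\{\beta_n\|\psi_h\|_{(\Lambda_h^n)^{-1}},1\}.$$
4. Let $\pi_w^n$ maximize $\hat V_1^\pi(s_1)$ under context $w$, where $\hat V^\pi_{H+1}=0$ and
$$\hat Q_h^\pi=\min\{3H,\ f_h^n+B_h^n+\hat P_h^n\hat V_{h+1}^\pi\},\qquad \hat V_h^\pi(s)=\mathbb E_{a\sim\pi}\hat Q_h^\pi(s,a). \tag{2}$$
5. Run $\pi^n_{w_n}$ and record its $H$ transitions.

### 4.2 Theoretical Analysis

The following is Theorem 1 of Deng et al. Its proof is in Appendix A.

**Theorem 1.** *In Model I under Assumption 1, with probability at least $1-3\delta/2$, Algorithm 1 satisfies*
$$\frac RN\le\Big(42H\sqrt{2d\lambda_N+4\zeta_{1,N}}+6\sqrt{d\xi_N}\Big)H\sqrt{\frac{2d}N}\sqrt{\log\Big(1+\frac N{d\lambda}\Big)}. \tag{3}$$
*Hence $\widetilde O\big(H^4d^3\log(|\Psi_1|/\delta)/\epsilon^2\big)$ episodes suffice for an average gap of $\epsilon$.*

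The proof in fact gives probability $1-\delta$. It also needs no lower bound on $\gamma_1$ or $\gamma_2$.

## 5 Model II: Varying Linear Weights

**Technical Challenge:** The estimation error now depends on the context while the bonus does not, so the bonus need not dominate the error. We make no attempt to compare them. We bound the error by a change of measure and treat the bonus as a perturbation of the planner.

### 5.1 Algorithm

This model comes with one further assumption.

**Assumption 3.** For every context, policy and step $h$, the density of $s_h$ lies in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le p_{\max}<\infty$.

Put $C=\sqrt{p_{\max}/p_{\min}}$. We use only the following consequence: within a context, the law of $s_h$ under one policy is at most $C^2$ times its law under another. At the fixed initial state this holds automatically.

**Algorithm 2** (Deng et al., 2024). The matrices (1), the planning rule (2) and the random first policy are retained. The other steps are as follows.

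1. The kernel $\hat P_h^n$ is the MLE over $\Psi_2$.
2. The reward estimate $f_h^n$ is the least-squares fit over $\Psi_3$, clipped to $[0,1]$.
3. With $\beta=\frac{25}2C\sqrt{dN/K}$, the bonus is
$$B_h^n=H\min\{\beta\|\phi_h\|^2_{(\Sigma_h^n)^{-1}},1\}+\min\{\beta\|\psi_h\|^2_{(\Lambda_h^n)^{-1}},1\}.$$
4. Every episode $n$ makes a separate run under $w_n$ for each $h$. The run follows $\pi^n_{w_n}$ to $s_h^n$, takes a uniform action $a_h^n$, and records $(x_h^n,r_h^n,y_h^n)$.

The original description of the algorithm prints $C$ once without the square root. We use the definition in the original theorem and its proof.

### 5.2 Theoretical Analysis

Inequality (4) is Theorem 2 of Deng et al., in the slightly stronger form stated in their appendix. Appendix B proves (5) and deduces (4) from it.

**Theorem 2.** *In Model II under Assumptions 2 and 3, with probability at least $1-3\delta/2$, Algorithm 2 satisfies*
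$$\frac RN\le912\,CH^2\sqrt{\frac{d^3K}N}\log\Big(1+\frac N{d\lambda}\Big)+\frac{H^2}C\sqrt{\frac K{dN}}\Big(2d\xi_N+C^2\zeta_{3,N}+4d\lambda_N+8C^2\zeta_{2,N}\Big). \tag{4}$$
*On the same event,*
$$\frac RN\le CH^2\sqrt{\frac KN}\Big(75\sqrt d\,L+16\sqrt{\zeta_2}+8\sqrt{\zeta_3}\Big). \tag{5}$$
*Hence the number of episodes needed for an average gap of $\epsilon$ is*
$$\widetilde O\Big(\frac{H^4K}{\epsilon^2}\cdot\frac{p_{\max}}{p_{\min}}\cdot\Big(d^3+\log\frac{|\Psi_2||\Psi_3|}{\delta^2}\Big)\Big).$$

The original episode count has the product $d^3\log^2(|\Psi_2||\Psi_3|/\delta^2)$ in place of the last factor. In (5), the term containing $d$ comes entirely from the bonus. If the algorithm is run with $B_h^n=0$, the same proof gives (5) without that term.

## 6 Conclusion

Both guarantees of Deng et al. follow from one value comparison, one scalar supermartingale and the elliptical potential lemma. The two models differ in what controls the estimation error. The bonus does so in Model I. In Model II the coverage of the data does so, and the dimension enters the bound only through the cost of the bonus.

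# Appendix

**Notation.** Let $\mathcal F_n$ be the history through episode $n$, with the first policy included in $\mathcal F_0$. Let $\nu_h^n$ be the law of $x_h^n$ given $\mathcal F_{n-1}$. The symbol $\mathbb E_\pi$ averages over a fresh context $w\sim q$ and a trajectory $(x_h)$ of $\pi_w$ in the true MDP, with the data held fixed.

For $n\ge2$, the estimation errors are
$$\Delta_h^n(x)=\|\hat P_h^n(\cdot\mid x)-P_h(\cdot\mid x)\|_{TV},\qquad \rho_h^n=|f_h^n-r_h|,\qquad e_h^n=H\Delta_h^n+\rho_h^n .$$
The bonus formulas also make sense for $n=1$. For $n\ge1$, put
$$Y_n=\sum_hB_h^n(x_h^n)\in[0,2H^2],\qquad \bar Y_n=\mathbb E[Y_n\mid\mathcal F_{n-1}].$$
Finally, let $\ell=\log(2/\delta)$, so that $\log2\le\ell\le\zeta_i$.

Two elementary facts will be used to match the stated constants. Since $R\le NH$ and $\min\{D,NH\}\le\sqrt{NHD}$, for $A,D\ge0$ we have
$$R\le A+D\quad\Longrightarrow\quad R\le A+\sqrt{NHD}. \tag{6}$$
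Also, $\log(1+u)\ge u/(1+u)$ gives $(N+\lambda)L\ge N$. Therefore
$$L\ge\tfrac12\qquad\text{or}\qquad\lambda L/N\ge\tfrac12. \tag{7}$$

## A Proof of Theorem 1

The tools shared by the two models, Lemmas 3–5, are proved in Appendix C.

### A.1 Supporting Lemma

**Lemma 1 (The bonus dominates the error).** *On the event of Lemma 4(a), $e_h^n(x)\le B_h^n(x)$ for all $n\ge2$, $h$ and $x$.*

*Proof.* For $g:\mathcal S\to[0,1]$, let $\theta=\int g\,(\hat\mu_h^n-\mu_h)$. Then $\|\theta\|_2\le2\sqrt d$ and $\langle\phi_h(x),\theta\rangle=(\hat P_h^n-P_h)g(x)$. By (1) and Lemma 4(a),
$$\|\theta\|_{\Sigma_h^n}^2\le4d\lambda_n+\sum_{t<n}\Delta_h^n(x_h^t)^2\le4d\lambda_n+2\zeta_1\le(\alpha_n/H)^2.$$
Apply Cauchy–Schwarz and take the supremum over $g$. This gives $H\Delta_h^n\le\alpha_n\|\phi_h\|_{(\Sigma_h^n)^{-1}}$. Trivially, $H\Delta_h^n\le H$ as well.

The rewards are noiseless, so $\hat\eta_h^n-\eta_h=-\xi_n(\Lambda_h^n)^{-1}\eta_h$. Hence
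$$\|\hat\eta_h^n-\eta_h\|^2_{\Lambda_h^n}=\xi_n^2\|\eta_h\|^2_{(\Lambda_h^n)^{-1}}\le d\xi_n=\beta_n^2 .$$
Clipping cannot increase the error, so $\rho_h^n\le\min\{\beta_n\|\psi_h\|_{(\Lambda_h^n)^{-1}},1\}$. Add the two bounds. ∎

### A.2 Proof of Theorem 1

The right side of (3) is at least $84H^2\sqrt{\lambda L/N}$, while $R/N\le H$. By (7), we may therefore assume $L\ge1/2$. We work on the events of Lemma 4(a) and (d), which hold together with probability at least $1-\delta$.

Algorithm 1 collects its data with $\pi^n$, so $\bar Y_n=\mathbb E_{\pi^n}\sum_hB_h^n(x_h)$. Lemmas 1 and 3 give $G_n\le4\bar Y_n$ for $n\ge2$. With $G_1\le H$ and Lemma 4(d), we obtain
$$R\le H+6\sum_nY_n+16H^2\ell .$$

Since $\alpha_N\ge10H\sqrt\ell\ge8H$, and $\alpha_n$ and $\beta_n$ increase with $n$,
$$B_h^n\le\alpha_N\min\{1,\|\phi_h\|_{(\Sigma_h^n)^{-1}}\}+(\beta_N+1)\min\{1,\|\psi_h\|_{(\Lambda_h^n)^{-1}}\}.$$
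Cauchy–Schwarz and Lemma 5 now give $\sum_nY_n\le(\alpha_N+\beta_N+1)H\sqrt{2NL}$.

Apply (6) with $D=16H^2\ell$ and use $2L\ge1$:
$$R\le\big(6\alpha_N+6\beta_N+7+4H\sqrt\ell\big)H\sqrt{2NL}\le(8\alpha_N+6\beta_N)H\sqrt{2NL}.$$
Dividing by $N$ gives (3), with $40$ in place of $42$. ∎

## B Proof of Theorem 2

### B.1 Supporting Lemma

**Lemma 2 (The error is small under every policy).** *On the events of Lemma 4(b) and (c), for all $n\ge2$, $h$ and $\pi$,*
$$\mathbb E_\pi\,e_h^n(x_h)\le C\sqrt{\frac K{n-1}}\Big(H\sqrt{2\zeta_2}+\sqrt{\zeta_3}\Big).$$

*Proof.* Compare the law of $x_h$ under $\pi$ with $\nu_h^t$. The context has law $q$ in both. Given the context, the state laws differ by a factor of at most $C^2$. Under $\nu_h^t$, each action has conditional probability $1/K$. Thus the first law is at most $C^2K\nu_h^t$, for every $t$.

Averaging over $t<n$ shows that every function $F$ satisfies
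$$\big(\mathbb E_\pi F(x_h)\big)^2\le\mathbb E_\pi F(x_h)^2\le\frac{C^2K}{n-1}\sum_{t<n}\int F^2\,d\nu_h^t .$$
This holds for each realization of the data, so $F$ and $\pi$ may depend on the data. Take $F=\Delta_h^n$ and $F=\rho_h^n$, and apply Lemma 4(b) and (c). ∎

### B.2 Proof of Theorem 2

We work on the events of Lemma 4(b), (c) and (d), which hold together with probability at least $1-3\delta/2$.

*Proof of (5).* If $K>N$, the right side exceeds $H$ and there is nothing to prove. So assume $K\le N$, which implies $\beta\ge1$.

The state $s_h^n$ is reached by $\pi^n$ and the action $a_h^n$ is uniform. Hence $\mathbb E_{\pi^n}\sum_hB_h^n(x_h)\le K\bar Y_n$. Use $(e-B)_+\le e$ in Lemma 3, and apply Lemma 2 to both $\pi^*$ and $\pi^n$. For $n\ge2$ this gives
$$G_n\le4CH^2\sqrt{\frac K{n-1}}\Big(\sqrt{2\zeta_2}+\sqrt{\zeta_3}\Big)+K\bar Y_n .$$

Since $\min\{\beta u,1\}\le\beta\min\{u,1\}$, Lemma 5 gives $\sum_nY_n\le2H(H+1)\beta L\le4H^2\beta L$. Sum over $n$, using $\sum_{n=2}^N(n-1)^{-1/2}\le2\sqrt N$ and Lemma 4(d):
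$$R\le H+CH^2\sqrt{KN}\Big(12\sqrt{\zeta_2}+8\sqrt{\zeta_3}+75\sqrt d\,L\Big)+4KH^2\ell .$$
By (6), the last term may be replaced by $2H^2\sqrt{KN\ell}$. This quantity and the initial $H$ are each at most $2CH^2\sqrt{KN\zeta_2}$, which proves (5).

*Proof of (4).* The right side of (4) contains the two summands
$$912\,CH^2L\sqrt{dK/N}\qquad\text{and}\qquad4\lambda_NC^{-1}H^2\sqrt{dK/N}.$$
If $\lambda L/N\ge1/2$, their product exceeds $H^2$. One of them then exceeds $H$, and (4) is trivial.

Otherwise $L\ge1/2$ by (7). The AM–GM inequality gives
$$16\sqrt{\zeta_2}+8\sqrt{\zeta_3}\le24\sqrt d+\frac{8\zeta_2+\zeta_3}{\sqrt d}\le48\sqrt d\,L+\frac{8\zeta_{2,N}+\zeta_{3,N}}{\sqrt d}.$$
Substituting into (5) gives (4), with $123$ in place of $912$. ∎

## C Auxiliary Lemmas

**Lemma 3 (Value comparison).** *For either algorithm and every $n\ge2$,*
$$G_n\le\mathbb E_{\pi^*}\sum_h(e_h^n-B_h^n)_+(x_h)+\mathbb E_{\pi^n}\sum_h(B_h^n+3e_h^n)(x_h).$$

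*Proof.* Fix $n$, a context and a policy $\pi$, and omit them from the notation. Until the last step, expectations are conditional on the context. Let $Q_h,V_h\in[0,H]$ be the true values of $\pi$, and let $\hat Q_h,\hat V_h\in[0,3H]$ be given by (2).

Dropping the truncation in (2) and using $(\hat P_h-P_h)\hat V_{h+1}\le3H\Delta_h$, we get
$$\hat Q_h-Q_h\le B_h+3e_h+P_h(\hat V_{h+1}-V_{h+1}).$$
Average over the action and iterate in $h$:
$$\hat V_1(s_1)-V_1(s_1)\le\mathbb E_\pi\sum_h(B_h+3e_h)(x_h). \tag{8}$$

For the other direction, set $D_h=(V_h-\hat V_h)_+$. The function $U=\min\{V_{h+1},\hat V_{h+1}\}=V_{h+1}-D_{h+1}$ takes values in $[0,H]$. Therefore
$$
\begin{aligned}
f_h+B_h+\hat P_h\hat V_{h+1}&\ge f_h+B_h+\hat P_hU\\
&\ge r_h+B_h-e_h+P_hU\\
&\ge Q_h-(e_h-B_h)_+-P_hD_{h+1}.
\end{aligned}
$$
The last expression is also at most $3H$, so it is a lower bound for $\hat Q_h$. That is,
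$$Q_h-\hat Q_h\le(e_h-B_h)_++P_hD_{h+1}.$$
The right side is nonnegative, so its average over the action bounds $D_h$. Iterating gives
$$V_1(s_1)-\hat V_1(s_1)\le\mathbb E_\pi\sum_h(e_h-B_h)_+(x_h). \tag{9}$$

Add (8) for $\pi^n$ to (9) for $\pi^*$. The planner ensures $\hat V_1^{\pi^*}(s_1)\le\hat V_1^{\pi^n}(s_1)$. Averaging over the context finishes the proof. ∎

**Lemma 4 (Concentration).** *Each of the following statements holds with probability at least $1-\delta/2$. Statements (a)–(c) are simultaneous over $h\in[H]$ and $2\le n\le N$.*

- *(a) In Model I, $\sum_{t<n}\Delta_h^n(x_h^t)^2\le2\zeta_1$.*
- *(b) In Model II, $\sum_{t<n}\int(\Delta_h^n)^2\,d\nu_h^t\le2\zeta_2$.*
- *(c) In Model II, $\sum_{t<n}\int(\rho_h^n)^2\,d\nu_h^t\le\zeta_3$.*
- *(d) In either model, $\sum_{n\le N}\bar Y_n\le\frac32\sum_{n\le N}Y_n+4H^2\ell$.*

*Proof.* The maximal inequality of Ville (1939) states that a nonnegative supermartingale starting at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

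Let $Z_t\ge0$ be integrable and adapted to a filtration $(\mathcal G_t)$, and put $m_t=\mathbb E[Z_t\mid\mathcal G_{t-1}]$. Because $me^{1-m}\le1$, the product $\prod_{t\le k}Z_te^{1-m_t}$ is such a supermartingale. Hence, with probability at least $1-e^{-z}$,
$$\sum_{t\le k}(1-m_t)\le z-\log\prod_{t\le k}Z_t\qquad\text{for all }k\le N, \tag{10}$$
where $\log0=-\infty$. All four statements are instances of (10).

(a) Fix $h$ and a candidate kernel $P'$ from the class. Take
$$Z_t=\sqrt{P'(y_h^t\mid x_h^t)/P_h(y_h^t\mid x_h^t)},\qquad\mathcal G_{t-1}=\sigma(\mathcal F_{t-1},x_h^t),\qquad \mathcal G_N=\mathcal F_N .$$
For densities $p,p'$ with $m=\int\sqrt{pp'}$, Cauchy–Schwarz gives
$$\|p-p'\|_{TV}^2\le\tfrac14\int(\sqrt p-\sqrt{p'})^2\int(\sqrt p+\sqrt{p'})^2=(1-m)(1+m)\le2(1-m).$$
Consequently,
$$1-m_t\ge\tfrac12\|P'(\cdot\mid x_h^t)-P_h(\cdot\mid x_h^t)\|^2_{TV}. \tag{11}$$
Take $z=\zeta_1$ and a union bound over the $H|\Psi_1|$ pairs $(h,P')$. Then (10) holds for all of them with probability at least $1-\delta/2$. The candidate chosen in episode $n$ has likelihood at least that of the true kernel, so it satisfies $\prod_{t<n}Z_t\ge1$. This proves (a).

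(b) Use the same $Z_t$, now with $\mathcal G_t=\mathcal F_t$ and $z=\zeta_2$. By the tower property, (11) holds with its right side averaged over $x_h^t\sim\nu_h^t$. The rest of the argument is unchanged.

(c) Fix $h$ and a candidate reward function $r'$. Take $Z_t=\mathbf 1\{r'(x_h^t)=r_h(x_h^t)\}$ and $\mathcal G_t=\mathcal F_t$. Then
$$1-m_t=\nu_h^t(r'\ne r_h)\ge\int(\operatorname{clip}r'-r_h)^2\,d\nu_h^t .$$
Take $z=\zeta_3$ and a union bound over $(h,r')$. The true reward has zero squared loss, so the least-squares fit does too. The fitted candidate therefore has $\prod_{t<n}Z_t=1$, which proves (c).

(d) Take $Z_t=2^{-Y_t/(2H^2)}$, $\mathcal G_t=\mathcal F_t$ and $z=\ell$. Since $1-2^{-u}\ge u/2$ on $[0,1]$, inequality (10) gives
$$\frac1{4H^2}\sum_t\bar Y_t\le\ell+\frac{\log2}{2H^2}\sum_tY_t .$$
The claim follows because $2\log2<3/2$. ∎

**Lemma 5 (Elliptical potential).** *For each $h$ and every realization of the data,*
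$$\sum_{n\le N}\min\big\{1,\|\phi_h(x_h^n)\|^2_{(\Sigma_h^n)^{-1}}\big\}\le2L .$$
*The same bound holds with $\psi_h$ and $\Lambda_h^n$.*

*Proof.* Put $v_n=\phi_h(x_h^n)$, $A_n=\lambda I+\sum_{t<n}v_tv_t^\top$ and $u_n=\|v_n\|^2_{A_n^{-1}}$. Then $A_n\preceq\Sigma_h^n$ and $\det A_{n+1}=(1+u_n)\det A_n$. As $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$, the sum is at most
$$2\sum_n\log(1+u_n)=2\log\frac{\det A_{N+1}}{\lambda^d}\le2d\log\frac{\operatorname{tr}A_{N+1}}{d\lambda}\le2L .$$
The middle inequality is AM–GM applied to the eigenvalues. The proof for $\psi_h$ is identical. ∎
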